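\documentclass[11pt]{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[margin=1.1in]{geometry}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\theoremstyle{definition}
\newtheorem{example}{Example}
\newtheorem{remark}{Remark}
\newtheorem{algo}{Algorithm}
\newcommand{\R}{\mathbb{R}}
\newcommand{\C}{\mathbb{C}}
\DeclareMathOperator{\codim}{codim}

\title{Solving polynomial optimization problems having a third derivative of bounded rank}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We determine how far optimization over the joint numerical range of a few quadratics extends to polynomials of higher degree. To a polynomial map $f$ we attach its third-order rank $\rho$, the codimension of the common singular locus of its cubic Taylor terms at a general point. We prove that $f$ is everywhere tangent to one of its own second-order Taylor polynomials, centred at a complex point with at most $2\rho$ nonzero coordinates. As a consequence, the optimal value of a polynomial optimization problem over the joint range of $k$ polynomials can be computed exactly in deterministic time $L^{O(k+\rho)}$, where $L$ is the input length. No convexity, degree bound or decomposition into quadratics is required, and the order of the exponent is optimal under the Exponential Time Hypothesis. Conversely, a family of polynomials closed under affine substitutions, scaling, quadratic perturbations and limits either has bounded $\rho$ or contains all cubic forms. Minimization over a ball is polynomial in the first case and NP-hard in the second. For quartics, bounded $\rho$ means being a quadratic function of boundedly many quadratics.
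\end{abstract}

\section{Introduction}

Let $f=(f_1,\dots,f_k)$ be real polynomials in $n$ variables, and let $F,G_1,\dots,G_m$ be real polynomials in $k$ variables. We study the problem
\[
{\rm (Po)}\hspace*{1.5cm}
\begin{array}{lll}
v({\rm Po})=&\inf\limits_{z\in\R^k} & F(z)\\
&{\rm s.t.}& G_j(z)\le 0,\quad j=1,\dots,m,\\
&& z\in \{f(x)\mid x\in\R^n\}.
\end{array}
\]
Nguyen, Sheu and Xia \cite{NSX} introduced the case (Po4), in which $f$ is a pair of quadratics, $F$ is quadratic and the $G_j$ are linear. They computed its value by an SDP when $F$ and the joint range are convex, and asked whether the approach could reach optimization problems with quartic polynomials. It cannot reach all of them unless ${\rm P}={\rm NP}$, since minimizing a cubic form over a ball is already NP-hard \cite{Nes}. The question is therefore which polynomials of higher degree are as tractable as a few quadratics, and how to recognize them.

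Our answer depends on a single number. For $x\in\C^n$ put
\begin{equation}\label{rho}
\begin{aligned}
Z_x(f)&=\{u\in\C^n\mid D^3f_i(x)[u,u,\cdot\,]=0,\ i=1,\dots,k\},\\
\rho(f)&=\max_{x\in\C^n}\ \codim Z_x(f).
\end{aligned}
\end{equation}
We call $\rho(f)$ the \emph{third-order rank} of $f$. For a single cubic form it is the codimension of the singular locus, known as the Birch rank. Throughout, ``quadratic'' means of degree at most two. The following cases show the scope of the definition.
\begin{itemize}
\item[(i)] If every $f_i$ is quadratic, then $\rho(f)=0$. This covers (Po4), the quadric intersection problem (QSIC) of \cite{PT}, the absolute value problem (AQP) of \cite{YZ}, and quadratic programs with $k-1$ quadratic constraints.
\item[(ii)] We always have $\rho(f)\le n$. This covers problems in a fixed number of variables.
\item[(iii)] If $p=\Phi(q_1,\dots,q_s)$ with $\Phi$ a polynomial and the $q_i$ quadratic, then $\rho(p)\le 2s$ (Lemma \ref{calc}). Here $p$ may be given in expanded form, with $\Phi$ and the $q_i$ unknown.
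\item[(iv)] Let $p(x)=P(t(x),x)$, where $P(\theta,x)=\sum_{j=0}^D\theta^jq_j(x)$ and $t,q_0,\dots,q_D$ are quadratic. Then $\rho(p)\le4$ for every $D$. Indeed, four homogeneous equations in $u$ make both $t$ and $\partial_\theta P(t(x),\cdot)$ constant on the line $x+\C u$, and then $\nabla p$ is affine on that line.
\item[(v)] For $p=x_1^3+\dots+x_n^3$ we have $\rho(p)=n$.
\end{itemize}

Cases (i) and (ii) are two classical sources of polynomial-time exact algorithms. Quantifier elimination handles a fixed number of variables \cite{Ren}. For a fixed number of quadratics, Barvinok \cite{Bar93} decided the solvability of homogeneous systems, and Bienstock \cite{Bie} treated the CDT problem and its extensions. Grigoriev and Pasechnik \cite{GP} computed points in all components of $\{\Phi(q_1,\dots,q_s)=0\}$ with $(n\deg\Phi)^{O(s)}$ operations, and announced the corresponding result for optimization. Basu, Pasechnik and Roy \cite{BPR} combined the two settings in their work on the topology of partly quadratic systems. All these results assume that the input displays its quadratic structure. The same holds for recent work on joint ranges \cite{HN,WSN}. Other recently identified classes of higher degree rely on sparsity in given coordinates \cite{Kha} or on strong regularization \cite{CZ}. We know of no earlier intrinsic criterion that contains both (i) and (ii), and of no converse.

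We prove such a criterion and its converse.
\begin{itemize}
\item Section 2 shows that $f$ is an envelope of its Taylor quadratics at $2\rho(f)$-sparse points (Theorem \ref{taylor}). This takes the place of the $\mathcal S$-procedure of \cite{NSX}.
\item Section 3 solves (Po) exactly, in polynomial time whenever $k$ and $\rho(f)$ are bounded (Theorems \ref{value} and \ref{solution}). The numbers $n$ and $m$ and all the degrees may grow.
\item Section 4 bounds the Betti numbers of $\{f=0\}$ in terms of $\rho(f)$ (Theorem \ref{betti}). It then shows that, under natural closure conditions, bounded $\rho$ is the exact border of tractability (Theorem \ref{dich}). For quartics this border is the model (Po4) with boundedly many quadratics and a possibly nonconvex $F$ (Theorem \ref{quad}).
\end{itemize}

\section{Preliminary: A sparse Taylor theorem}

A \emph{cone} is a nonempty Zariski closed subset of $\C^n$ that is stable under scalar multiplication. Its dimension is the largest dimension of a component, and every component contains $0$. We use two standard facts.
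\begin{itemize}
\item[(F1)] For cones, $\codim(A\cap B)\le\codim A+\codim B$. The preimage of $A$ under a linear map has codimension at most $\codim A$.
\item[(F2)] In a Zariski closed family of cones, the parameters at which the cone has dimension at least $e$ form a Zariski closed set.
\end{itemize}
By (F2), the maximum in \eqref{rho} is attained on a dense Zariski open set, and in particular at a real point. We write $H_i$ for the Hessian of $f_i$, and
\[
Q_{i,y}(x)=f_i(y)+\nabla f_i(y)^T(x-y)+\tfrac12(x-y)^TH_i(y)(x-y).
\]

\begin{lemma}\label{calc}
\begin{itemize}
\item[(a)] $\rho(f)$ is unchanged if we add quadratics to the $f_i$, multiply the $f_i$ by nonzero constants, or append quadratic components.
\item[(b)] $\rho(f\circ A)\le\rho(f)$ for every affine map $A$.
\item[(c)] $\rho(\Phi\circ f)\le\rho(f)+2k$ for every polynomial $\Phi$ in $k$ variables.
\item[(d)] In bounded degree, $\rho(f)\le r$ is a Zariski closed condition on the coefficients.
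\end{itemize}
\end{lemma}

\begin{proof}
Part (a) is clear, (b) follows from (F1), and (d) follows from (F2). For (c), let $u\in Z_x(f)$ satisfy the $2k$ equations $\nabla f_i(x)^Tu=0$ and $u^TH_i(x)u=0$. In the chain rule for $D^3(\Phi\circ f)(x)[u,u,\cdot\,]$, each term contains a factor $\nabla f_i(x)^Tu$, $u^TH_i(x)u$ or $D^3f_i(x)[u,u,\cdot\,]$. Hence $u\in Z_x(\Phi\circ f)$, and (F1) applies.
\end{proof}

\begin{theorem}\label{taylor}
Let $\rho=\rho(f)$. For every $x\in\C^n$ there is a cone $Y_x$ of dimension at least $n-\rho$ with the following properties.
\begin{itemize}
\item[(a)] Every $y\in x+Y_x$ satisfies, for $i=1,\dots,k$,
\begin{equation}\label{tangent}
f_i(x)=Q_{i,y}(x),\qquad \nabla f_i(x)=\nabla f_i(y)+H_i(y)(x-y).
\end{equation}
\item[(b)] Some $y\in x+Y_x$ has at most $2\rho$ nonzero coordinates.
\end{itemize}
\end{theorem}

The first step of the proof is a third-order analogue of the classical argument for the linearity of the fibres of a Gauss map; see \cite{GH}.

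\begin{proof}
The general fibre of $Z=\{(x,u)\mid u\in Z_x(f)\}$ over $x$ has dimension $n-\rho$. So $Z$ has an irreducible component $Y$ of dimension $2n-\rho$ whose projection to the $x$-space is dominant. Scaling $u$ preserves $Y$. Hence $Y$ contains $(x,0)$ for a dense set of $x$, and so for all $x$. The fibres $Y_x$ are therefore cones. They have pure dimension $n-\rho$ for general $x$, and dimension at least $n-\rho$ for all $x$ by (F2).

\emph{Step 1: proof of (a).} Fix $i$ and put $g_j(x,u)=D^jf_i(x)[u,\dots,u]$. We claim that $\nabla_ug_j=0$ on $Y$ for all $j\ge3$. For $j=3$ this is the definition of $Z$. Assume it for $j$. By Euler's identity $g_j=0$ on $Y$, so $dg_j$ vanishes on the tangent spaces of $Y$. At a general point of $Y$ the tangent space projects onto the $x$-space, and $\nabla_ug_j=0$ there. It follows that $\nabla_xg_j=0$ at a general point, hence on all of $Y$. Since $\nabla_ug_{j+1}=(j+1)\nabla_xg_j$, the claim follows by induction.

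For $(x,u)\in Y$, Taylor's formula now gives
\[
\nabla f_i(x+su)=\sum_{j\ge1}\frac{s^{j-1}}{j!}\nabla_ug_j(x,u)=\nabla f_i(x)+sH_i(x)u .
\]
Thus $\nabla f_i$ is affine and $f_i$ is quadratic on the line $x+\C u$. Expanding along this line at $y=x+u$ gives \eqref{tangent}.

\emph{Step 2: each $Y_x$ contains many lines.} For $(x,u)\in Y$ consider the cone
\[
\mathcal L(x,u)=\{w\in\C^n\mid u+\C w\subset Y_x\}.
\]
We claim that $\dim\mathcal L(x,u)\ge n-2\rho$. These cones form a closed family over $Y$, so by (F2) it suffices to prove the claim on a dense subset of $Y$.

Take $x$ general. The cone $Z_x(f)$ has codimension $\rho$ and is defined by quadratic forms. Hence $\rho$ general linear combinations $h_1,\dots,h_\rho$ of these forms define a cone $Z'\supset Z_x(f)$ of pure codimension $\rho$. By dimension, every component of $Y_x$ is a component of $Z'$. Let $u\in Y_x$ lie on only one component of $Z'$. Such pairs $(x,u)$ are dense in $Y$. Any line through $u$ in $Z'$ lies in that component, and so in $Y_x$. The directions $w$ of these lines are defined by the $2\rho$ homogeneous equations $\nabla h_j(u)^Tw=0$ and $h_j(w)=0$. This proves the claim.

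\emph{Step 3: proof of (b).} Fix any $x$. Choose $u\in Y_x$ so that the support $S$ of $y=x+u$ is as small as possible. If $|S|>2\rho$, then Step 2 and (F1) give a nonzero $w\in\mathcal L(x,u)$ supported in $S$. For a suitable $s\in\C$, the point $y+sw\in x+Y_x$ has smaller support, a contradiction.
\end{proof}

Two examples show that the order of the sparsity bound is right and that complex centres are needed.

\begin{example}
Let $f=\sum_ix_i^3$, so that $\rho=n$. The gradient condition in \eqref{tangent} reads $(x_i-y_i)^2=0$ for all $i$. For general $x$, the point $y$ has $\rho$ nonzero coordinates.
\end{example}

\begin{example}
Let $f=(x^Tx)^2$, so that $\rho\le2$. The gradient condition reads
\[
(x^Tx-y^Ty)\,x=2\,\big(y^T(x-y)\big)\,y.
\]
If $x$ and $y$ were real and linearly independent, it would give $x^Tx=y^Ty=x^Ty$, hence $x=y$, which is absurd. So for real $x\ne0$ every real solution $y$ is a nonzero multiple of $x$, and in general none is sparse.
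\end{example}

\section{Solving (Po) under a bound on the third-order rank}

The polynomials in (Po) are given by arithmetic formulas, built with $+,-,\times$ from variables and rational constants. Lists of monomials with exponents in unary are a special case, and so are nested expressions such as $\Phi(q_1,\dots,q_s)$. Let $L\ge n$ be the total input length. All degrees are at most $L$. Fix an integer $r$ with $\rho(f)\le r\le n$.

\subsection{Computing the optimal value $v({\rm Po})$}

We replace $\R^n$ by a few rational images of a space of dimension $O(k+r)$. The idea of parametrizing critical points through a linear system of small corank comes from Barvinok \cite{Bar93} and Grigoriev and Pasechnik \cite{GP}. In their setting the stationarity equations are linear in $x$ from the outset. In ours, Theorem \ref{taylor} makes them linear.

Put $f_0(x)=x^Tx$ and $\hat f=(f_0,f_1,\dots,f_k)$, so that $\rho(\hat f)=\rho(f)$. Let $N=k+1+2r$, and let $\Sigma\subset\C^n$ be the set of points with at most $2r$ nonzero coordinates. For $\lambda\in\C^{k+1}$, $y\in\Sigma$ and $\tau\in\C^{2N+1}$ define
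\begin{gather*}
M(\lambda,y)=\sum_{i=0}^k\lambda_iH_i(y),\qquad
b(\lambda,y)=\sum_{i=0}^k\lambda_i\big(H_i(y)y-\nabla f_i(y)\big),\\
a(\tau)=\sum_{j=1}^{2N+1}\kappa(\tau_j),\qquad \kappa(t)=(t,t^2,\dots,t^n)^T .
\end{gather*}

\begin{lemma}\label{corank}
There is $\tau\in\R^{2N+1}$ with the following property. If $\lambda\in\C^{k+1}$, $y\in\Sigma$, and the linear system
\begin{equation}\label{lin}
M(\lambda,y)\,x=a(\tau)+b(\lambda,y)
\end{equation}
is solvable, then $\dim\ker M(\lambda,y)\le2N$.
\end{lemma}

\begin{proof}
Put $c=2N+1$. Call a complex triple $(\lambda,y,\tau)$ bad if \eqref{lin} is solvable and $\dim\ker M(\lambda,y)\ge c$. The bad triples form a constructible set.

Fix $(\lambda,y)$ with $\dim\ker M(\lambda,y)\ge c$. Choose a surjective linear map $\pi:\C^n\to\C^c$ that vanishes on the range of $M(\lambda,y)$. The bad $\tau$ lie in one fibre of $\pi\circ a:\C^c\to\C^c$. Let $V$ be a component of this fibre, and let $e=\dim V$. Some $e$ of the coordinates $\tau_j$ are algebraically independent on $V$. The vectors $\pi\kappa'(t)$, $t\in\C$, span $\C^c$, so $e$ general values of $t$ give linearly independent vectors. The Jacobian of $\pi\circ a$ has columns $\pi\kappa'(\tau_j)$, and therefore has rank at least $e$ at a general point of $V$. Its kernel contains the tangent space of $V$. Thus $2e\le c$, that is, $e\le N$.

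The pair $(\lambda,y)$ ranges over a set of dimension at most $N$, so the bad triples have dimension at most $2N<c$. Their projection to the $\tau$-space lies in a proper subvariety of $\C^c$, and hence misses a real point.
\end{proof}

A \emph{chart} is a pair $\sigma=(S,J)$ of subsets of $\{1,\dots,n\}$ with $|S|\le2r$ and $|J|\le2N$. Its parameters are $\lambda\in\R^{k+1}$, $\tau\in\R^{2N+1}$, a vector $y\in\C^n$ supported in $S$, and a vector $\xi\in\R^n$ supported in $J$. They form a real vector $w=(\lambda,\tau,{\rm Re}\,y,{\rm Im}\,y,\xi)$ with at most $\ell=5k+12r+6$ free entries. Let $P_J$ be the diagonal matrix projecting onto the coordinates in $J$, and set
\begin{equation}\label{chart}
\begin{aligned}
\Delta_\sigma(w)&=|\det(M(\lambda,y)+P_J)|^2,\\
\phi_\sigma(w)&={\rm Re}\,\big[(M(\lambda,y)+P_J)^{-1}(a(\tau)+b(\lambda,y)+\xi)\big].
\end{aligned}
\end{equation}
By Cramer's rule, $\phi_\sigma$ is a real rational map with denominator $\Delta_\sigma$ and degree $O(nL)$.

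\begin{theorem}\label{dense}
For every $x^0\in\R^n$ there are a chart $\sigma$ and parameters $w^1,w^2,\dots$ with $\Delta_\sigma(w^\nu)\ne0$ such that $\hat f(\phi_\sigma(w^\nu))\to\hat f(x^0)$.
\end{theorem}

\begin{proof}
Take $\tau$ from Lemma \ref{corank} and put $a=a(\tau)$. For $\nu=1,2,\dots$, the function
\[
\nu\,\|\hat f(x)-\hat f(x^0)\|^2-a^Tx
\]
is coercive on $\R^n$, because of the component $f_0$. Let $x^\nu$ be a minimizer. Comparison with $x^0$ gives
\[
\nu\big(\|x^\nu\|^2-\|x^0\|^2\big)^2\le\nu\,\|\hat f(x^\nu)-\hat f(x^0)\|^2\le a^T(x^\nu-x^0).
\]
Hence the $x^\nu$ are bounded and $\hat f(x^\nu)\to\hat f(x^0)$.

Stationarity gives a real $\lambda$ with $\sum_i\lambda_i\nabla f_i(x^\nu)=a$. Theorem \ref{taylor}, applied to $\hat f$ at $x^\nu$, gives $y\in\Sigma$ satisfying \eqref{tangent}. Substituting, we see that $x^\nu$ solves \eqref{lin}. By Lemma \ref{corank}, the matrix $M=M(\lambda,y)$ has rank $n-e$ with $e\le2N$.

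Being symmetric, $M$ has a nonsingular principal submatrix of order $n-e$. Let $J$ be the set of the remaining $e$ indices. The Schur complement of this submatrix is zero in $M$, so it is the identity in $M+P_J$. Thus $M+P_J$ is invertible, and with $\xi=P_Jx^\nu$ we have
\[
x^\nu=(M+P_J)^{-1}(a+b(\lambda,y)+\xi).
\]
So $x^\nu$ is a value of $\phi_\sigma$ for some chart $\sigma$. One chart occurs for infinitely many $\nu$, and we pass to that subsequence.
\end{proof}

We use the following form of Renegar's theorem \cite{Ren}.
\begin{itemize}
\item[(QE)] Consider a prenex formula over $\R$ with boundedly many free variables and boundedly many quantifier blocks, of sizes $n_1,\dots,n_\omega$. Suppose its quantifier-free part is a Boolean expression of length $s\ge2$ in sign conditions on integer polynomials of degree at most $\delta\ge2$ and bit size at most $B$. Then an equivalent quantifier-free formula can be computed in $(s\delta)^{O(n_1\cdots n_\omega)}B^{O(1)}$ bit operations.
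\end{itemize}

For real $\gamma,R,\epsilon$, let $E_\sigma(\gamma,R,\epsilon)$ be the set of $w$ with $\Delta_\sigma(w)\neq0$ such that $x=\phi_\sigma(w)$ satisfies
\[
\|x\|^2\le R,\qquad F(f(x))\le\gamma+\epsilon,\qquad G_j(f(x))\le\epsilon\quad(j=1,\dots,m).
\]

\begin{algo}\label{alg} Compute $v({\rm Po})$.

\noindent{\bf Step 1:} For each chart $\sigma$, form the polynomial conditions defining $E_\sigma$. Clear denominators by powers of $\Delta_\sigma$.

\noindent{\bf Step 2:} Use (QE) to compute
$\Gamma_\sigma=\{\gamma\in\R\mid\exists R\ \forall\epsilon>0\ \exists w:\ w\in E_\sigma(\gamma,R,\epsilon)\}$.

\noindent{\bf Step 3:} Put $\Gamma=\bigcup_\sigma\Gamma_\sigma$. Return $\inf\Gamma$, and report whether it belongs to $\Gamma$.
\end{algo}

\begin{theorem}\label{value}
Let $\rho(f)\le r$. Algorithm \ref{alg} decides whether {\rm(Po)} is infeasible, unbounded below, or has a finite value. In the last case it computes $v({\rm Po})$ as a real algebraic number and decides whether it is attained. It uses $L^{O(k+r)}$ bit operations.
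\end{theorem}

\begin{proof}
We claim that $\gamma\in\Gamma$ if and only if some feasible $z$ has $F(z)\le\gamma$. If $\gamma\in\Gamma_\sigma$, the points $\phi_\sigma(w)$ obtained as $\epsilon\downarrow0$ stay in a ball. For any cluster point $x$, the point $z=f(x)$ is feasible and $F(z)\le\gamma$. Conversely, let $z=f(x^0)$ be feasible with $F(z)\le\gamma$. Then Theorem \ref{dense} shows that $\gamma\in\Gamma_\sigma$ for some $\sigma$, with $R=\|x^0\|^2+1$. Thus $\Gamma$ equals $\emptyset$, $\R$, $[v({\rm Po}),\infty)$ or $(v({\rm Po}),\infty)$, according to which of the four outcomes occurs.

There are at most $(n+1)^{2r+2N}$ charts. The first and second derivatives of the $f_i$ have formulas of length $L^{O(1)}$. Every polynomial met in Step 1 has at most $\ell+3$ variables, and its degree and coefficient bit size are $L^{O(1)}$. These polynomials can be expanded in time $L^{O(\ell)}$, with the determinants obtained by interpolation. Step 2 has quantifier blocks of sizes $1$, $1$ and at most $\ell$, so it costs $L^{O(\ell)}$. Step 3 is univariate real root isolation on data of size $L^{O(\ell)}$.
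\end{proof}

\begin{remark}
The order of the exponent is optimal. Take a graph on $\{1,\dots,V\}$, and let $\mathcal E$ be its set of ordered pairs of adjacent vertices. The polynomial
\[
p(x)=\sum_{1\le i<j\le n}\ \prod_{(\alpha,\beta)\in \mathcal E}\big((x_i-\alpha)^2+(x_j-\beta)^2\big)
\]
has a real zero exactly when the graph has a clique of size $n$, and $\rho(p)\le n$. Under the Exponential Time Hypothesis, such a clique cannot be detected in time $\psi(n)V^{o(n)}$ for any computable $\psi$ \cite{CHKX}. So (Po) has no algorithm with running time $\psi(r)L^{o(r)}$, even for $k=1$.
\end{remark}

\begin{remark}
The rank can be found from the input. By (F1), $\rho(f)\ge s$ if and only if, for some $x$ and some $n\times s$ matrix $B$, the quadratic forms $t\mapsto D^3f_i(x)[Bt,Bt,e_j]$ have no common nonzero root in $\C^s$. By Macaulay's criterion, this means that they generate all forms of degree $s+1$. That is a full-rank condition on a matrix with at most $4^s$ columns, whose entries are polynomials in $(x,B)$. Testing it at random integer points, for $s=1,2,\dots$, finds $\rho(f)$ with high probability in time $2^{O(\rho(f))}L^{O(1)}$.
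\end{remark}

\subsection{Solving for an optimal solution of (Po)}

\begin{theorem}\label{solution}
Let $\rho(f)\le r$ and suppose that $v({\rm Po})$ is attained. Then a point $x^*\in\R^n$ with $f(x^*)$ optimal can be computed, with its coordinates given as real algebraic numbers, in $L^{O((k+r)^2)}$ bit operations.
\end{theorem}

\begin{proof}
Put $\gamma=v({\rm Po})$ and choose $\sigma$ with $\gamma\in\Gamma_\sigma$. Apply (QE) to the formula $\forall\epsilon>0\ \exists w:\ w\in E_\sigma(\gamma,R,\epsilon)$, leaving $\gamma$ and $R$ free. Substituting the value of $\gamma$, we find an integer $R$ of bit size $L^{O(\ell)}$ for which the formula holds.

For $\epsilon>0$, the set
\[
\tilde E(\epsilon)=\{(w,\theta)\mid w\in E_\sigma(\gamma,R,\epsilon),\ \theta\Delta_\sigma(w)=1\}
\]
is closed and nonempty. Order points first by norm and then lexicographically, and let $(w(\epsilon),\theta(\epsilon))$ be the first point of $\tilde E(\epsilon)$. The curve $\epsilon\mapsto\phi_\sigma(w(\epsilon))$ is bounded and semialgebraic, so it has a limit $x^*$ as $\epsilon\downarrow0$. By continuity, $f(x^*)$ is optimal.

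The equation $x_i^*=t$ holds if and only if for every $\eta>0$ there are $\epsilon\in(0,\eta)$ and $(w,\theta)\in\tilde E(\epsilon)$ such that $|\phi_\sigma(w)_i-t|<\eta$ and no $(w',\theta')\in\tilde E(\epsilon)$ precedes $(w,\theta)$. This formula has blocks of sizes $1$, $O(\ell)$ and $O(\ell)$. Eliminating them, with $t,\gamma,R$ free, costs $L^{O(\ell^2)}$. Substituting the values of $\gamma$ and $R$ involves a bounded number of variables, so it takes time polynomial in the size of the result.
\end{proof}

\section{Applications}

\subsection{Problem (QSIC) for hypersurfaces of any degree}

Take $F=0$ and the constraints $\pm z_i\le0$. Theorem \ref{value} then decides in time $L^{O(k+\rho(f))}$ whether the real hypersurfaces $f_1=0,\dots,f_k=0$ have a common point. The rank also controls the topology of the intersection. The next theorem extends Barvinok's polynomial bound for a fixed number of quadrics \cite{Bar97}. It replaces the exponent $n$ in Milnor's bound \cite{Mil} by $\rho(f)+2k$.

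\begin{theorem}\label{betti}
\begin{itemize}
\item[(a)] A polynomial $h$ of degree at most $D$, where $D\ge2$, has at most $(nD^2)^{\rho(h)}$ nondegenerate critical points in $\C^n$.
\item[(b)] If the $f_i$ have degree at most $d\ge1$, the sum of the Betti numbers of $X=\{x\in\R^n\mid f(x)=0\}$ is at most $(4nd^2)^{\rho(f)+2k}$.
\end{itemize}
\end{theorem}

\begin{proof}
(a) Let $H$ be the Hessian of $h$, let $\delta=\det H$, and let $\mathcal N(y)=y-H(y)^{-1}\nabla h(y)$ be the Newton map. Let $x$ be a nondegenerate critical point. By \eqref{tangent}, we have $\mathcal N(y)=x$ for every $y\in x+Y_x$ with $\delta(y)\ne0$. These $y$ form a set of dimension at least $n-\rho(h)$, since each component of $x+Y_x$ contains $x$ and $\delta(x)\neq0$. There are finitely many such $x$, so a general affine subspace $\Lambda$ of dimension $\rho(h)$ meets all of these sets.

The polynomials $\delta(y)^{D-1}\nabla h(\mathcal N(y))$ have degree at most $(D-1)(n(D-2)+1)\le nD^2$. By B\'ezout's inequality, their common zero set in $\Lambda$ has at most $(nD^2)^{\rho(h)}$ irreducible components. The part of a component on which $\delta\ne0$ is connected, and $\mathcal N$ maps it into the critical set of $h$. Its image therefore contains at most one isolated critical point. This proves (a).

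(b) We follow Milnor \cite{Mil}. Choose $R$ so large that $X_R=X\cap\{\|x\|^2\le R\}$ is a deformation retract of $X$. Put $h_\nu=\nu\sum_{i=1}^kf_i^2+\|x\|^2$, and choose $c_\nu\downarrow R$ with $c_\nu$ a regular value of $h_\nu$. The compact sets $K_\nu=\{h_\nu\le c_\nu\}$ decrease to $X_R$. A small general linear perturbation of $h_\nu$ is a Morse function with a sublevel set diffeomorphic to $K_\nu$. It has degree at most $2d$, and its rank is at most $\rho(f)+2k$ by Lemma \ref{calc}. By (a) and the Morse inequalities, every $K_\nu$ satisfies the stated bound. By continuity of \v Cech cohomology, so does $X_R$.
\end{proof}

\subsection{Minimization over a ball}

We now show that the bound on $\rho$ cannot be relaxed. Let $\mathcal P$ be a family of real polynomials, in any numbers of variables and of any degrees. Call $\mathcal P$ \emph{stable} if the following hold.
\begin{itemize}
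\item[(S1)] If $p\in\mathcal P$ and $A$ is a real affine map from any $\R^s$ to the domain of $p$, then $p\circ A\in\mathcal P$.
\item[(S2)] If $p\in\mathcal P$, $\alpha>0$ and $q$ is quadratic, then $\alpha p+q\in\mathcal P$.
\item[(S3)] $\mathcal P$ is closed under coefficientwise limits in a fixed number of variables and bounded degree.
\end{itemize}
By Lemma \ref{calc}, each family $\{p\mid\rho(p)\le r\}$ is stable.

We need the fact that a real cubic form of large rank restricts to every cubic form in a few variables. Universality results of this kind are due to Kazhdan and Ziegler \cite{KZ}; see Lampert and Snowden \cite{LS} for forms of odd degree over fields such as $\R$. We give a short proof of the case we use.

\begin{lemma}\label{univ}
Let $s\ge1$, $\mu=s+\binom{s+2}{3}$ and $K=\binom{\mu+1}{2}$. Let $T$ be a real symmetric trilinear form on $\R^n$ such that $Z=\{u\in\C^n\mid T[u,u,\cdot\,]=0\}$ has codimension at least $K$. Then every real cubic form in $t\in\R^s$ equals $T[Bt,Bt,Bt]$ for some real $n\times s$ matrix $B$.
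\end{lemma}

\begin{proof}
For a nonzero complex symmetric $\mu\times\mu$ matrix $\Theta$, consider the cone of tuples $(u_1,\dots,u_\mu)\in(\C^n)^\mu$ with $\sum_{i,j}\Theta_{ij}T[u_i,u_j,\cdot\,]=0$. After a linear change among the $u_i$, we may assume $\Theta_{11}\neq0$. The intersection of the cone with the subspace $u_2=\dots=u_\mu=0$ is then $Z$. By (F1), the cone has codimension at least $K$. Up to scaling, $\Theta$ depends on $K-1$ parameters, so these cones all lie in one proper subvariety.

Hence there are real $u_1,\dots,u_\mu$ for which the linear forms $T[u_i,u_j,\cdot\,]$, $i\le j$, are linearly independent. The $u_i$ then span a space $U$ of dimension $\mu$, and the same independence holds for every basis of $U$.

The map $\Psi(B)=T[Bt,Bt,Bt]$ is odd. It takes values in the space of cubic forms in $t$, which has dimension $\mu-s$. The Stiefel manifold of orthonormal $s$-frames in $U$ is $(\mu-s-1)$-connected, so it receives an odd continuous map from the sphere of dimension $\mu-s$. By the Borsuk--Ulam theorem, $\Psi(B_0)=0$ for some such frame $B_0=(b_1,\dots,b_s)$.

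The differential of $\Psi$ at $B_0$ sends a real $n\times s$ matrix $B'$ to $3T[B_0t,B_0t,B't]$. It is surjective, because the forms $T[b_i,b_j,\cdot\,]$, $i\le j$, are independent. So the image of $\Psi$ contains a neighbourhood of $0$. By homogeneity, $\Psi$ is onto.
\end{proof}

\begin{theorem}\label{dich}
For a stable family $\mathcal P$, exactly one of the following holds.
\begin{itemize}
\item[(a)] $\rho$ is bounded on $\mathcal P$. Then members of $\mathcal P$ with rational coefficients can be minimized exactly, in deterministic polynomial time, over the unit ball, over $\R^n$, or subject to any fixed number of quadratic constraints.
\item[(b)] $\mathcal P$ contains every cubic form. Then minimizing members of $\mathcal P$ over the unit ball is NP-hard.
\end{itemize}
\end{theorem}

\begin{proof}
The two cases exclude each other, since $\rho(\sum_{i\le n}x_i^3)=n$. If $\rho$ is bounded, apply Theorems \ref{value} and \ref{solution} to $f=(p,q_1,\dots,q_j)$, where the $q_i$ are the constraint functions. Here $\rho(f)=\rho(p)$.

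Suppose that $\rho$ is unbounded, and let $c$ be a cubic form in $s$ variables. Choose $p\in\mathcal P$ with $\rho(p)\ge K$, where $K$ is as in Lemma \ref{univ}. Choose a real point $x^0$ attaining the maximum in \eqref{rho}. Lemma \ref{univ} gives $B$ with $c(t)=\frac16D^3p(x^0)[Bt,Bt,Bt]$. Let $Q$ be the second-order Taylor polynomial of $p$ at $x^0$. By (S1) and (S2),
\[
p_\epsilon(t)=\epsilon^{-3}\big(p(x^0+\epsilon Bt)-Q(x^0+\epsilon Bt)\big)
\]
belongs to $\mathcal P$ for every $\epsilon>0$. As $\epsilon\downarrow0$ it tends to $c$, so $c\in\mathcal P$ by (S3). Finally, optimizing a cubic form over the unit sphere is NP-hard \cite{Nes}, and the minimum of a cubic form over the ball equals its minimum over the sphere.
\end{proof}

\begin{example}
Condition (S2) cannot be omitted. The convex polynomials satisfy (S1) and (S3). They have unbounded rank, as $\sum_ix_i^4$ shows, but they include no nonzero cubic form.
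\end{example}

\subsection{Quartic polynomials and the model (Po4)}

It remains to identify the polynomials of bounded rank when the degree is also bounded. We use the following result of Ananyan and Hochster \cite[Corollary B and Proposition 2.8]{AH}.
\begin{itemize}
\item[(AH)] Any $K$ complex quadratics lie in a subalgebra $\C[h_1,\dots,h_s]$, where $s$ is bounded in terms of $K$ alone. Here the $h_j$ are a regular sequence of forms of degree $1$ or $2$, and the ideal $(h_1-c_1,\dots,h_s-c_s)$ is prime for every $c\in\C^s$.
\end{itemize}

\begin{theorem}\label{quad}
For all $d$ and $r$ there is a number $k(d,r)$ with the following property. Every real polynomial $p$ of degree at most $d$ with $\rho(p)\le r$ can be written as
\[
p=F(q_1,\dots,q_k),\qquad k\le k(d,r),
\]
with $F$ a real polynomial and the $q_i$ real quadratics. If $d\le4$, then $F$ can be taken quadratic.
\end{theorem}

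\begin{proof}
Let $Q_y$ be the second-order Taylor polynomial of $p$ at $y$. There are only finitely many supports. So Theorem \ref{taylor} gives one set $S$, with $|S|\le2r$, such that for a Zariski dense set of $x$ we have $\nabla p(x)=\nabla Q_y(x)$ for some $y$ supported in $S$. For $y$ supported in $S$, expand
\[
Q_y(x)=\sum_\alpha y^\alpha\tilde q_\alpha(x).
\]
This sum has at most $\binom{2r+d}{d}$ terms, and each $\tilde q_\alpha$ is quadratic. Apply (AH) to the $\tilde q_\alpha$, and put $h=(h_1,\dots,h_s)$.

On a dense set of $x$, the vector $\nabla p(x)$ lies in the span of the $\nabla h_j(x)$. Hence the Jacobian of $(p,h)$ has rank at most $s$ everywhere. The $h_j$ are algebraically independent, so $p$ is algebraic over $\C(h)$ and takes finitely many values on a general fibre of $h$. By (AH), all fibres of $h$ are nonempty and irreducible. So $p$ is constant on a general fibre, and $p=\Phi_1(h)/\Phi_2(h)$ for coprime polynomials $\Phi_1,\Phi_2$. Since $\Phi_1(h)=p\,\Phi_2(h)$ and $h$ is surjective, $\Phi_1$ vanishes wherever $\Phi_2$ does. Thus $\Phi_2$ is constant, and $p=\Phi(h)$ for a polynomial $\Phi$. Splitting the $h_j$ into real and imaginary parts, and taking the real part of this identity, gives the first assertion.

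Now let $d\le4$, and give the $j$th variable of $\Phi$ the weight $\deg h_j$. By algebraic independence, $\Phi$ has weighted degree at most $4$. As the weights are $1$ or $2$, each monomial of $\Phi$ is a product of two monomials of weight at most $2$. There are $O(s^2)$ monomials of weight at most $2$, and each is quadratic in $x$. So $p$ is a quadratic function of $O(s^2)$ complex quadratics. Taking real and imaginary parts completes the proof.
\end{proof}

Combine this with Theorem \ref{dich} and Lemma \ref{calc}(c). If ${\rm P}\ne{\rm NP}$, a stable family of quartics can be minimized over the ball in polynomial time if and only if, for some fixed $k$, all its members are quadratic functions of $k$ quadratics.

\section{Conclusion and Discussion}

The third-order rank places problems with few variables and problems with few quadratics under one algorithm. Among stable families, it also separates the polynomial-time solvable ones from the NP-hard ones. For quartics this answers the question of \cite{NSX}. Their composite model reaches every tractable stable family, once a fixed number of quadratics is allowed and the convexity assumptions are dropped. Moreover, the algorithm never has to find the composition.

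Algorithm \ref{alg} is symbolic, and we make no claim about its practical efficiency. The proof of Theorem \ref{betti} suggests a numerical counterpart: every nondegenerate critical point of $h$ is reached in one Newton step from a general complex affine subspace of dimension $\rho(h)$. Two theoretical questions are left open. One is whether the exponent in Theorem \ref{solution} can be lowered to $O(k+r)$. The other is the true growth of $k(d,r)$ in Theorem \ref{quad}.

\end{document}
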